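# The Price of Convergence in Value-Function Approximations for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration for partially observable Markov decision processes (POMDPs) converges with interpolation on a fixed grid, but may fail to converge with a compact fitted model. We determine how large a model must be to avoid this failure. We allow every deterministic fitting rule that depends only on the function being fitted and commutes with adding constants. The rule may be nonlinear and discontinuous.

Consider POMDPs with $n$ states, rewards in $[-1,1]$ and a fixed discount factor $\gamma>1/2$. Suppose the rule has error at most $\epsilon$ on maxima of $K$ linear functions with coefficients in $[-1,1]$, and that value iteration from zero, with stopping threshold $\epsilon$, halts on every such POMDP. For small $\epsilon$ and $(\epsilon^{-2}\log n)^6\le K\le n$, the least possible VC dimension of the model is
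$$n^{\Theta(\log K/\epsilon^2)}.$$
A regular grid attains this bound, whereas $O(nK\log K)$ suffices if halting is not required. For every fixed $\gamma\in(0,1)$ we also prove a lower bound exponential in $\min(K,\epsilon^{-2})$, when this minimum is large and $K\le n$. Finally, among rules that fit one linear Q-function per action and reproduce linear functions, only the fast informed bound converges for all POMDPs, discount factors and initializations.

## 1. Introduction

A planner for a partially observable system must store a function on a high-dimensional simplex of beliefs. Exact dynamic programming makes this function more complex at every step, so approximate planners replace it after each update with something simpler. The replacement should be compact, it should be accurate when the function was already simple, and it should let the iteration settle.

Known methods do not combine these properties. Interpolation on a regular grid (Lovejoy, 1991) belongs to the averagers of Gordon (1995) and always converges, but the grid is very large. Least-squares fitting is compact, but it can diverge (Boyan & Moore, 1995; Tsitsiklis & Van Roy, 1996) or have no fixed point (de Farias & Van Roy, 2000). Hauskrecht (2000) compares these approaches for POMDPs and asks whether some restriction makes curve fitting converge.

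There is reason to hope so, because the value functions of a POMDP are convex. Consider, for example, a planner that keeps $K$ linear functions and chooses them anew after each update. It loses nothing on a target with $K$ pieces, and on other targets it has great freedom. A counterexample for least squares does not rule out a better use of that freedom, or a richer model such as a neural network.

We show that, for POMDPs with many states, no choice of model or loss function achieves all three goals. The result covers every deterministic rule that sees only the target function and commutes with adding constants. For discount factors above $1/2$, and in the parameter range of Theorem 2, the required model size is that of a regular grid, up to a constant factor in the exponent.

The closest earlier work is that of Gordon (1995), who relates convergence to non-expansion in the supremum norm and shows how an expansive fit can fail. Our Lemma 1 develops this idea. The main work lies in converting it into bounds on model size. Cohen, DeVore, Petrova and Wojtaszczyk (2022) show that in a Hilbert space, Lipschitz-stable approximation costs only a constant factor more parameters than metric entropy. Our setting behaves very differently. Exponential rank bounds for bounded *linear* operators that fix a subspace of $L_1$ go back to Figiel, Johnson and Schechtman (1988). Dong, Luo and Ma (2019) construct optimal value functions that small networks cannot represent. Our bounds are of another kind, since we ask for accuracy only on functions that are easy to represent.

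## 2. POMDPs and Fitted Value Iteration

A POMDP has $n\ge2$ states, finite sets of actions and observations, one-step rewards $\rho(s,a)$ and a discount factor $\gamma\in(0,1)$. Let $\Delta$ be the belief simplex and $\tau$ the belief update. The exact value-function mapping is $(HV)(b)=\max_a h(b,a,V)$, where
$$h(b,a,V)=\sum_s\rho(s,a)b(s)+\gamma\sum_o P(o|b,a)\,V(\tau(b,o,a)).$$

We write $\|f\|$ for the supremum norm and $\operatorname{sp}(f)=\sup f-\inf f$ for the span. Logarithms are natural. Every affine function on $\Delta$ has the form $\alpha\cdot b$. We call it *linear*, with *coefficients* $\alpha(s)$. A piecewise linear and convex (PWLC) function is a maximum of finitely many linear *pieces*.

### 2.1 Fitting Rules

**Definition 1** *(Fitting rule). A fitting rule is a map $\Pi$ from bounded functions on $\Delta$ to bounded functions on $\Delta$ such that $\Pi(f+c)=\Pi f+c$ for every constant $c$. Its model is the set of its outputs.*

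Fitted value iteration computes
$$V_0=0,\qquad V_{i+1}=\Pi HV_i. \tag{1}$$

The definition includes interpolation and the pruning of linear functions to a fixed budget. It includes the minimization of any loss of the residual over any model with a free intercept, with ties broken consistently. The rule may inspect the whole target and use unlimited computation. Our lower bounds apply $\Pi$ only to PWLC functions, so they also cover rules defined only on those.

**Definition 2** *(Capacity). The capacity of $\Pi$ is the VC dimension of the sets $\{b:V(b)>\theta\}$, where $V$ ranges over the model and $\theta$ over the reals.*

For the usual models, a bound on capacity gives a bound on the number of parameters. A linear model with $d$ features has capacity at most $d+1$. Maxima of $K\ge 2$ linear functions have capacity $O(nK\log K)$ (Blumer et al., 1989). ReLU networks with $W$ parameters and $L$ layers have capacity $O(WL\log W)$ (Bartlett et al., 2019).

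### 2.2 Accuracy and Convergence

**Definition 3** *(Accuracy). A rule is $(K,\epsilon)$-accurate if $\|\Pi f-f\|\le\epsilon$ whenever $f$ is a maximum of at most $K$ linear functions with coefficients in $[-1,1]$.*

The lower bounds use only the consequence $\operatorname{sp}(\Pi f-f)\le2\epsilon$, which is necessary for solving very easy problems. To see this, take one action for each piece of $f$, with that piece as its reward, and let all actions reset the belief to the same point. The optimal value function is then $f$ plus a constant, and each of $V_1,V_2,\dots$ is $\Pi f$ plus a constant.

**Definition 4** *(Termination and unambiguity). Consider all $n$-state POMDPs with discount factor $\gamma$ and rewards in $[-1,1]$.*

- *A rule is $\epsilon$-terminating at $\gamma$ if, on each of them, the sequence (1) has $\|V_{i+1}-V_i\|\le\epsilon$ for some $i$.*
- *A rule is $\epsilon$-unambiguous at $\gamma$ if, on each of them, any two solutions of $V=\Pi HV$ are within distance $\epsilon$.*

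Termination says that the standard stopping test succeeds at least once. Unambiguity concerns the fixed-point equation, whatever algorithm is used to solve it. Either property alone will force a large model.

## 3. The Capacity of Convergent Approximations

Accuracy alone is cheap. The rule that keeps a target with at most $K$ pieces, and replaces any other target with its value at a fixed belief, is $(K,0)$-accurate and has capacity $O(nK\log K)$. We now add the requirements of Definition 4. Proofs not given here are in the Appendix.

### 3.1 Regular Grids

The regular grid of resolution $k$ consists of the beliefs whose entries are multiples of $1/k$. Let $\hat b$ be the empirical distribution of $k$ independent states drawn from $b$, and put $\Pi_kf(b)=E f(\hat b)$. This is the Bernstein operator. Since $E\hat b=b$, it is a linear point interpolation in the sense of Hauskrecht (2000). Its error follows from Maurey's standard sampling argument (Pisier, 1981).

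**Theorem 1** *Let $K\ge2$ and $k=\lceil2\log K/\epsilon^2\rceil$. Then $\Pi_k$ is $(K,\epsilon)$-accurate, has capacity at most $n^k$, and is $\epsilon$-terminating and $\epsilon$-unambiguous at every $\gamma$.*

**Proof** Let $f(b)=\max_{j\le K}\alpha_j\cdot b$, with coefficients in $[-1,1]$. Each $\alpha_j\cdot(\hat b-b)$ is sub-Gaussian with variance parameter $1/k$. Together with Jensen's inequality, this gives
$$0\le\Pi_kf(b)-f(b)\le E\max_j\alpha_j\cdot(\hat b-b)\le\sqrt{2\log K/k}\le\epsilon .$$
The model is a linear space that contains the constants. Its dimension, and hence its capacity, is at most the number of grid points, which is at most $n^k$. Finally, $\Pi_k$ is a non-expansion, so $\Pi_kH$ is a contraction. □

### 3.2 A Consequence of Termination

Let $\mathcal P_0$ be the set of PWLC functions with coefficients in $[-1/6,1/6]$. Write $[x]_a^{b}$ for $x$ clipped to the interval $[a,b]$. We say that $\Pi$ satisfies the *stability inequality at $\gamma$* if, for all $f,g\in\mathcal P_0$ and $p,q\in\Delta$,
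$$\big[\Pi f(p)-\Pi f(q)\big]_0^{1/2}-\big[\Pi g(p)-\Pi g(q)\big]_0^{1/2}\le\frac{\operatorname{sp}(f-g)}{\gamma}+2\epsilon. \tag{2}$$

**Lemma 1** *If (2) fails for some $f,g,p,q$, then $\Pi$ is neither $\epsilon$-terminating nor $\epsilon$-unambiguous at $\gamma$. Both failures occur on POMDPs with a single observation and one action for each piece of $f$ and of $g$.*

In these POMDPs, the difference $V(p)-V(q)$ decides whether the next target is $f$ or $g$. A rule that exaggerates the difference between the two targets can be made to alternate between them.

### 3.3 Optimality of Regular Grids

Our main result matches Theorem 1.

**Theorem 2** *For every $\gamma\in(1/2,1)$ there are $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $(\epsilon^{-2}\log n)^6\le K\le n$. If a $(K,\epsilon)$-accurate rule has capacity*
$$D<n^{\,c\log K/\epsilon^2},$$
*then it is neither $\epsilon$-terminating nor $\epsilon$-unambiguous at $\gamma$. Both failures occur on POMDPs with a single observation and at most $D+K$ actions.*

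The proof constructs a large set of beliefs and, for every subset, a convex target that is high exactly on that subset. Most of these targets have far more than $K$ pieces, so accuracy says nothing about them directly. However, for each pair of a high and a low belief, there is a nearby function with few pieces on which the gap is almost twice as large. The rule must reproduce this larger gap. Since $1/\gamma<2$, it cannot lose all of it on the complex target. The model therefore separates every subset.

For example, take $\gamma=0.9$, $\epsilon=\epsilon_0$, $K=n$, and rules whose capacity is polynomial in $n$. For large $n$, such a rule either has constant error on a target with $n$ pieces, or oscillates forever with constant amplitude on a POMDP with polynomially many actions.

### 3.4 Arbitrary Discount Factors

Strong discounting might seem to offer a way out, since $H$ can then absorb a large expansion by $\Pi$. An exponential cost remains.

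**Theorem 3** *For every $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Let $\epsilon>0$, $K\le n$ and $\min(K,\epsilon^{-2})\ge C$. A $(K,\epsilon)$-accurate rule that is $\epsilon$-terminating or $\epsilon$-unambiguous at $\gamma$ has capacity at least*
$$\exp\big(c\min(K,\epsilon^{-2})\big).$$

In particular, take $K=n$ and $\epsilon=n^{-1/2}$. A rule that is exact on functions with $n$ pieces, and for which (1) converges uniformly on every POMDP at one fixed discount factor, has capacity $2^{\Omega(n)}$.

A single comparison no longer suffices here. We move a simple target along a long path that raises its value at a secret belief, and add small random bumps at exponentially many beliefs. Each step of the path resembles a change in one bump. A model of low capacity cannot respond to most bumps, and a random starting point hides which one matters. The fit therefore falls behind the target, which contradicts accuracy at the ends of the path.

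## 4. Approximations with Q-Functions

Many methods fit each action-value function separately:
$$Q_a\leftarrow\Pi\,h\big(\cdot,a,\max_{a'}Q_{a'}\big)\quad\text{for all } a. \tag{3}$$
A least-squares linear fit gives the linear Q-function model of Littman, Cassandra and Kaelbling (1995). Interpolation at the extreme points $e_s$,
$$\Pi_1f(b)=\sum_sb(s)f(e_s),$$
gives the fast informed bound of Hauskrecht (2000), which remains a standard initialization for POMDP solvers (Krale et al., 2025).

### 4.1 Capacity and the Fast Informed Bound

Call a rule *Q-convergent at $\gamma$* if (3) converges pointwise from every initial choice of model functions, on every $n$-state POMDP with discount factor $\gamma$. Here rewards are unrestricted, and the limit may depend on the initialization.

**Theorem 4** *Let $\Pi$ be a fitting rule with $\Pi\ell=\ell$ for every linear $\ell$.*

1. *If $\Pi$ is $(K,\epsilon)$-accurate and Q-convergent at $\gamma$, then the capacity bound of Theorem 3 holds. If also $\gamma^2>2/3$, then so does that of Theorem 2. The conditions on $n,K,\epsilon$ are those of the two theorems, with constants depending on $\gamma$.*
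2. *If $\Pi$ is Q-convergent at every $\gamma\in(0,1)$, then $f\le\Pi f\le\Pi_1f$ for every PWLC $f$. If in addition all outputs of $\Pi$ are linear, then (3) is the fast informed bound update.*

The rule $\Pi_k$ is Q-convergent and reproduces linear functions, so the second bound in part 1 is again tight.

Part 2 places every such update between the exact update and the fast informed bound. It also has a direct consequence for least squares. With a free intercept, the residual has mean zero under the sampling distribution, and by part 2 it has constant sign. Thus a least-squares rule that reproduces linear functions is Q-convergent at every discount factor only if it fits every PWLC target with zero squared error.

### 4.2 Boundedness of the Least-Squares Fit

Failure to converge need not mean that the values grow without bound. For uniformly distributed beliefs, the linear Q-function method cannot blow up.

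**Theorem 5** *Let $\Pi$ be the exact least-squares projection onto linear functions under a Dirichlet distribution on $\Delta$, such as the uniform distribution. For every POMDP and every $\gamma\in(0,1)$, the iterates of (3) from any linear Q-functions are bounded, and (3) has a fixed point. On linear Q-functions, the update is at most the fast informed bound update.*

### 4.3 Summary

| Requirement besides $(K,\epsilon)$-accuracy | Discount factor | Least capacity |
|---|---|---|
| None | any | $O(nK\log K)$ |
| Termination or unambiguity | $\gamma>1/2$ | $n^{\Theta(\log K/\epsilon^2)}$ |
| Q-convergence, exact on linear functions | $\gamma^2>2/3$ | $n^{\Theta(\log K/\epsilon^2)}$ |
| Either of the previous two rows | any | at least $e^{\Omega(\min(K,\epsilon^{-2}))}$ |

Table 1: Capacity of fitting rules, in the parameter ranges of Theorems 2 and 3. Constants depend on $\gamma$.

## 5. Conclusions

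### 5.1 Contributions

We have shown that no restriction on the fitting rule alone makes compact, accurate curve fitting converge on all large POMDPs. For $\gamma>1/2$ and in the stated range, the price of convergence is $n^{\Theta(\log K/\epsilon^2)}$. Nonlinear models and adaptation to the target improve on a regular grid by at most a constant factor in the exponent. The same analysis singles out the fast informed bound among methods with linear Q-functions.

### 5.2 Challenges and Future Directions

The bounds are worst-case and asymptotic, and their constants are far too weak to say anything about small benchmarks. They concern values in the supremum norm, not control performance.

The hypotheses indicate how a compact method can escape them. It can remember earlier iterates, as the incremental linear-function method does. It can consult the POMDP, for instance by sampling reachable beliefs. It can also be restricted to a subclass of POMDPs. We have not treated rules that draw fresh randomness at each step or that do not commute with constants.

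For $\gamma\le1/2$, a factor of $\log n\log K$ separates the exponents of Theorems 1 and 3 when $K\ge\epsilon^{-2}$. We do not know whether $1/2$ is a true threshold.

## Appendix A. Theorems and Proofs

### A.1 The Stability Inequality (Lemma 1)

Put $u(V)=V(p)-V(q)$, $d=\operatorname{sp}(f-g)$ and $w=[u(\Pi g)]_0^{1/2}$. If (2) fails, then $0\le w<1/2$ and
$$u(\Pi g)\le w,\qquad u(\Pi f)>w+d/\gamma+2\epsilon .$$
Let $g'=g-\max(g-f)$, so that $f-d\le g'\le f$. The coefficients of $g'$ lie in $[-1/2,1/2]$. Define a POMDP with one observation and the following actions.

- For each piece $\alpha$ of $f$, an action pays $\alpha(s)$ and draws the next state from $q$.
- For each piece $\alpha$ of $g'$, an action pays $\alpha(s)-\gamma w$ and draws the next state from $p$.

All rewards lie in $[-1,1]$, and for every $V$,
$$HV=\gamma V(q)+\max\{f,\;g'+\gamma(u(V)-w)\}.$$
Up to an additive constant, $HV$ equals $f$ when $u(V)\le w$, and equals $g$ when $u(V)\ge w+d/\gamma$.

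Since $u(V_0)=0\le w$, the iterates $V_1,V_2,\dots$ alternate between $\Pi f$ and $\Pi g$, up to constants. Hence $|u(V_{i+1})-u(V_i)|>2\epsilon$ for all $i\ge0$, and so $\|V_{i+1}-V_i\|>\epsilon$.

Now exchange $f$ and $g$ in the construction, keeping $w$. For each $V\in\{\Pi f,\Pi g\}$ we get $\Pi HV=V+c_V$ for a constant $c_V$. Therefore $V+c_V/(1-\gamma)$ is a fixed point. The two fixed points have $u$-values more than $2\epsilon$ apart, so their distance exceeds $\epsilon$. □

### A.2 Optimality of Regular Grids (Theorem 2)

**Parameters.** Since $\gamma>1/2$, we can fix $\delta\in(0,1/10]$ with
$$2-5\delta-(1+6\delta)/\gamma\ge\delta .$$
Set
$$\beta=\frac{600\epsilon}{\delta^2},\qquad\lambda=\frac{\beta\delta}{144},\qquad r=\Big\lfloor\frac{\log n}{4\beta^2}\Big\rfloor,\qquad m=\lfloor K^{1/3}\rfloor .$$
Then $\lambda\delta>4\epsilon$. Taking $\epsilon_0$ small makes $\beta\le1/4$, and makes $K$ and $n$ as large as we need in terms of $\delta$. It follows that $r\ge\log n/(8\beta^2)$. Also, both $r$ and $\beta^{-2}$ are at most $\epsilon^{-2}\log n\le K^{1/6}$.

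**A family of sets.** Let $\mathcal R$ be a maximal family of $r$-element subsets of $\{1,\dots,m\}$ whose pairwise intersections have size at most $\delta r$. A random $r$-element set meets a given one in more than $\delta r$ points with probability at most $2^r(r/m)^{\delta r}$. By maximality and $r/m\le2K^{-1/6}$,
$$|\mathcal R|\ge2^{-r}(K^{1/6}/2)^{\delta r}\ge K^{\delta r/7}.$$

**A belief for each set.** Choose independent uniform signs $\sigma_{ks}$ for $k\le m$ and $s\le n$. Define linear functions
$$y_k(b)=\beta^{-1}\sum_s\sigma_{ks}b(s).$$
For $R\in\mathcal R$, put $\pi_s=\prod_{k\in R}(1+\beta\sigma_{ks})>0$, and let $b_R$ be the belief proportional to $\pi$. We have
$$E\pi_s=1,\qquad E[\pi_s\sigma_{ks}]=\beta\mathbf 1_R(k),\qquad E\pi_s^2=(1+\beta^2)^r\le n^{1/4}.$$
By Chebyshev's inequality, the $m+1$ averages $\frac1n\sum_s\pi_s$ and $\frac1n\sum_s\pi_s\sigma_{ks}$ are all within $\delta\beta/4$ of their means, except with probability at most
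$$\frac{16(m+1)n^{-3/4}}{\delta^2\beta^2}\le\frac{32\,n^{-1/4}}{\delta^2}\le\frac12 .$$
When they are within this distance,
$$|y_k(b_R)-\mathbf 1_R(k)|\le\frac{\delta/2}{1-\delta/4}\le\delta\quad\text{for all }k. \tag{4}$$
Fix signs for which at least half of the sets satisfy (4), and discard the other sets. At least $\frac12K^{\delta r/7}\ge n^{c\log K/\epsilon^2}$ sets remain, for some $c>0$ depending only on $\gamma$. By (4), their beliefs are distinct. Keep exactly $D+1$ of these sets, and call this family $\mathcal R$ from now on.

**Targets.** Write $\bar y_R=\frac1r\sum_{k\in R}y_k$. The $\ell_\infty$ distance from $y$ to the box $[-\delta,1+\delta]^m$ is
$$\operatorname{dist}(y)=\max\big\{0,\ \max_k(y_k-1-\delta),\ \max_k(-\delta-y_k)\big\}.$$
Define the *wall* $W=-1+6\operatorname{dist}(y)/\delta$.

Take a nonempty proper subfamily $\mathcal T\subset\mathcal R$, a set $R\in\mathcal T$ and a set $R'\in\mathcal R\setminus\mathcal T$. Put
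$$\phi=\max\{0,\max_{U\in\mathcal T}\bar y_U\},\qquad\mu=\max\{0,\max_{k\notin R'}y_k\},\qquad\psi=\bar y_R+\mu,$$
$$f_{\mathcal T}=\lambda\max\{W,\phi\},\qquad g=\lambda\max\{W,\psi\}.$$
The function $f_{\mathcal T}$ does not depend on $R$ or $R'$.

As functions of $b$, all pieces of $W,\phi,\psi$ have coefficients of absolute value at most $24/(\delta\beta)$. Hence $f_{\mathcal T},g\in\mathcal P_0$. The function $g$ has at most $3m+2\le K$ pieces. Together, the two functions have at most $D+5m+4\le D+K$ pieces.

On the box, $W=-1$ and $\phi,\psi\in[-1,3]$, so the wall is inactive there. Everywhere, $\phi,\psi\le3+2\operatorname{dist}(y)$. Hence $f_{\mathcal T}=g=\lambda W$ wherever $\operatorname{dist}(y)\ge\delta$.

**The two targets are close.** Suppose $\operatorname{dist}(y)\le\delta$, so that $y\in[-2\delta,1+2\delta]^m$. Since $R\in\mathcal T$, we have $\psi-\phi\le\mu\le1+2\delta$.

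Every $U\in\mathcal T$ has at most $\delta r$ elements in $R'$. This gives $\phi\le\mu+\delta(1+2\delta)\le\mu+2\delta$. Also $\psi\ge\mu-2\delta$. Thus $\psi-\phi\in[-4\delta,1+2\delta]$.

This interval contains zero, so the same bounds hold after taking the maximum of each function with $W$. Therefore
$$\operatorname{sp}(g-f_{\mathcal T})\le\lambda(1+6\delta).$$

**Shattering.** By (4), both $y(b_R)$ and $y(b_{R'})$ lie in the box. We have $\psi\ge2-2\delta$ at $b_R$, because $R\not\subseteq R'$, and $\psi\le3\delta$ at $b_{R'}$. Accuracy on $g$ gives
$$\Pi g(b_R)-\Pi g(b_{R'})\ge\lambda(2-5\delta)-2\epsilon ,$$
and the right side lies in $[0,1/2]$. If (2) holds for the pair $(g,f_{\mathcal T})$ at $p=b_R$ and $q=b_{R'}$, then
$$\big[\Pi f_{\mathcal T}(b_R)-\Pi f_{\mathcal T}(b_{R'})\big]_0^{1/2}\ge\lambda(2-5\delta)-\frac{\lambda(1+6\delta)}\gamma-4\epsilon\ge\lambda\delta-4\epsilon>0 .$$

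Suppose this held for all $\mathcal T,R,R'$. Then a superlevel set of $\Pi f_{\mathcal T}$ would contain, among our $D+1$ beliefs, exactly those indexed by $\mathcal T$. The empty and full subfamilies are obtained with extreme thresholds. The model would thus shatter $D+1$ beliefs, which is impossible. So (2) fails for one of these pairs, and Lemma 1 completes the proof. □

### A.3 Arbitrary Discount Factors (Theorem 3)

By Lemma 1, inequality (2) holds. Write $\langle x\rangle=[x]_{-1/2}^{1/2}=[x]_0^{1/2}-[-x]_0^{1/2}$ and $L=\lceil2/\gamma\rceil$. Applying (2) to both orders of $p,q$ and of $f,g$ gives, for $f,g\in\mathcal P_0$,
$$\big|\langle\Pi f(p)-\Pi f(q)\rangle-\langle\Pi g(p)-\Pi g(q)\rangle\big|\le L\operatorname{sp}(f-g)+4\epsilon. \tag{5}$$

**Parameters.** The following constants depend only on $\gamma$:
$$\eta=\frac1{8L},\qquad M=28L,\qquad\omega=\frac{18}{\eta^2},$$
$$J=16(6L\omega M+2),\qquad Z=8J\omega^2,\qquad B=Z+J+\omega M .$$
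Let $m$ be the largest power of two with $2m+1\le K$ and $\sqrt m\le1/(1920B\epsilon)$. For $C$ large, $m$ exists, is large, and is at least a constant times $\min(K,\epsilon^{-2})$. Put $\lambda=1/(30B\sqrt m)$, so that $\epsilon\le\lambda/64$.

**Coordinates.** Let $w_1,\dots,w_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Label $2m$ states with the vectors $\pm w_k$, and label the remaining states with zero. Let $y(b)$ be $\sqrt m$ times the expected label under $b$.

For $v\in\{\pm1\}^m$, write $v/\sqrt m=\sum_kc_kw_k$. Orthogonality gives $\sum c_k^2=1/m$, and hence $\sum|c_k|\le1$. So some belief has $y(b)=v$. Fix also a belief $q$ with $y(q)=0$.

Let $v_1,\dots,v_N$ be a maximal family of sign vectors with $|v_i\cdot v_j|\le m/\omega$ for $i\ne j$. Hoeffding's inequality and maximality give $N\ge\frac12e^{m/(2\omega^2)}$. Choose beliefs $b_i$ with $y(b_i)=v_i$, and put $\ell_i(y)=v_i\cdot y/m$.

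If $\|y\|_\infty\le3$, then fewer than $\omega$ indices satisfy $|\ell_i(y)|>\eta$. Otherwise, summing $\omega$ of the vectors with suitable signs would give
$$\omega\eta m<\Big(\sum\pm v_i\Big)\cdot y\le\sqrt{2\omega m}\cdot3\sqrt m ,$$
that is, $\omega<18/\eta^2$.

**Targets.** For $t\in\{0,\dots,M\}^N$, define the PWLC function
$$\xi_t(y)=\max_{|I|\le\omega}\sum_{i\in I}\Big(t_i\,(\ell_i(y)-\eta)_++(M-t_i)\,(-\ell_i(y)-\eta)_+\Big).$$
It satisfies $0\le\xi_t(y)\le\omega M\|y\|_\infty$. On $\|y\|_\infty\le3$, it equals the sum over all indices.

For $x\in\mathbb Z^m$ with $\|x\|_\infty\le Z+J$, define
$$f_{x,t}=\lambda\max\big\{B(2\|y\|_\infty-3),\ x\cdot y/m+\xi_t(y)\big\}.$$
Let $g_x$ be the same function with $\xi_t$ omitted. It has at most $2m+1\le K$ pieces. All coefficients are at most $5\lambda B\sqrt m=1/6$ in absolute value, so these functions lie in $\mathcal P_0$.

The second entry of the maximum has absolute value at most $B\|y\|_\infty$. It therefore attains the maximum when $\|y\|_\infty\le1$, while the first entry attains it when $\|y\|_\infty\ge3$. To compare two targets, we need only compare their second entries on $\|y\|_\infty\le3$. On that region, for $t_i<M$ and the $i$th unit vector $e_i$,
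$$\xi_{t+e_i}-\xi_t=\ell_i-[\ell_i]_{-\eta}^{\eta}.$$
Consequently, on all of $\Delta$,
$$0\le f_{x,t}-g_x\le3\lambda\omega M,\qquad|f_{x+v_i,t}-f_{x,t+e_i}|\le\lambda\eta,\qquad|f_{x,t+e_i}-f_{x,t}|\le3\lambda .$$

Put
$$F_i(x,t)=\lambda^{-1}\big\langle\Pi f_{x,t}(b_i)-\Pi f_{x,t}(q)\big\rangle .$$
We have $g_x(b_i)-g_x(q)=\lambda\,x\cdot v_i/m\in[-1/2,1/2]$. Accuracy on $g_x$, inequality (5) and $4\epsilon/\lambda\le1/16$ now give
$$|F_i(x,t)-x\cdot v_i/m|\le3L\omega M+1, \tag{6}$$
$$|F_i(x+v_i,t)-F_i(x,t+e_i)|\le2L\eta+\tfrac1{16}=\tfrac5{16}, \tag{7}$$
$$|F_i(x,t+e_i)-F_i(x,t)|\le7L. \tag{8}$$

**The fit must respond to the bumps.** Draw $i\in\{1,\dots,N\}$, $z\in\{1,\dots,Z\}^m$ and $t\in\{0,\dots,M-1\}^N$ independently and uniformly. Let $a_j=EF_i(z+jv_i,t)$ for $0\le j\le J$. By (6),
$$a_J-a_0\ge J-6L\omega M-2=\tfrac{15}{16}J .$$
Fix $j<J$ with $a_{j+1}-a_j\ge15/16$, and put $X=z+jv_i$. By (7),
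$$E[F_i(X,t+e_i)-F_i(X,t)]\ge\tfrac58 .$$

Let $F^{(k)}$ denote $F_i(X,t)$ with $t_i$ replaced by $k$. Averaging over $t_i$ telescopes, so the left side equals $\frac1ME[F^{(M)}-F^{(0)}]$. By (8), replacing $F^{(M)}$ with $F^{(M-1)}$ changes this by at most $7L/M=1/4$. With $\chi(k)=\mathbf 1\{k=M-1\}-\mathbf 1\{k=0\}$, we obtain
$$E[\chi(t_i)F_i(X,t)]=\tfrac1ME[F^{(M-1)}-F^{(0)}]\ge\tfrac38. \tag{9}$$

**A small model cannot respond.** Assume that the capacity $D$ is finite. Given $X=x$, the index $i$ is independent of $t$ and uniform on
$$I(x)=\{i:x-jv_i\in\{1,\dots,Z\}^m\}.$$
Let $\nu(x)=|I(x)|$. The function $V=\Pi f_{x,t}$ does not depend on $i$, and
$$\lambda F_i(x,t)+\tfrac12=\int_{-1/2}^{1/2}\mathbf 1\{V(b_i)>V(q)+\theta\}\,d\theta .$$

By the Sauer–Shelah lemma (Sauer, 1972), the superlevel sets of the model cut out a family $\mathcal S$ of at most $(N+1)^D\le e^{mD}$ subsets of the indices. The variables $\chi(t_i)$ are independent, have mean zero and lie in $[-1,1]$. The maximal inequality for sub-Gaussian variables therefore gives
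$$E[\chi(t_i)F_i(X,t)\mid X=x]\le\frac1{\lambda\nu(x)}\,E\max_{S\in\mathcal S}\sum_{i\in S\cap I(x)}\chi(t_i)\le\frac1\lambda\sqrt{\frac{2mD}{\nu(x)}} .$$

We have $P(X=x)=\nu(x)/(NZ^m)$, and $X$ takes at most $(Z+2J)^m$ values. Hence
$$E\frac1{\nu(X)}\le\frac{(1+2J/Z)^m}{N}\le2e^{-m/(4\omega^2)} .$$
Combining these bounds with (9) and Jensen's inequality yields
$$D\ge\frac{9\lambda^2}{256\,m}\,e^{m/(4\omega^2)} .$$
Since $\lambda^{-2}=900B^2m$, the right side is at least $e^{m/(8\omega^2)}$ for large $m$. □

### A.4 Q-Functions (Theorem 4)

We first show that Q-convergence at $\gamma$ implies
$$\Pi f-\Pi g\le\|f-g\|/\gamma^2\quad\text{for all PWLC } f\ge g. \tag{10}$$
Suppose that (10) fails at a belief $p$. Put $x_0=\gamma(\Pi g(p)-\Pi f(p))$, so that $\gamma x_0<-\|f-g\|$.

Choose beliefs $q,c$ such that $p,q,c$ are distinct. For $z\in\{p,q,c\}$, the function
$$\ell_z(b)=\|b-p\|_2^2-\|b-z\|_2^2$$
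is linear, and at $b=z$ it is strictly larger than the other two. Note that $\ell_p=0$.

Let $T(b)=(1-\beta)c+\beta b$, with $\beta>0$ so small that $\ell_c$ is strictly largest throughout $T(\Delta)$. For a linear function $\alpha$, put $\tilde\alpha=\gamma^{-1}\alpha\circ T^{-1}+W\ell_c$, where $W$ is a large constant. Consider the following POMDP with one observation.

| Action | Expected reward at $b$ | Next belief | Q-function |
|---|---|---|---|
| probe | $-\gamma W\ell_c(T(b))$ | $T(b)$ | $U$ |
| anchor | $W\ell_q(b)-\gamma W\ell_q(q)$ | $q$ | $W\ell_q$ |
| piece $\alpha$ of $g$ | $\tilde\alpha(b)-\gamma W\ell_q(q)$ | $q$ | $\tilde\alpha$ |
| piece $\alpha$ of $f$ | $\tilde\alpha(b)-\gamma\Pi f(p)$ | $p$ | $\tilde\alpha+x$ |

The last column describes four configurations $(U,x)$ of model functions, with $U\in\{\Pi f,\Pi g\}$ and $x\in\{0,x_0\}$. For large $W$, in all four configurations the maximal Q-function belongs to the probe at $p$, to the anchor at $q$, and to an action in the last two rows on $T(\Delta)$.

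The targets of all actions other than the probe are linear, so they are fitted exactly. One update leaves the two middle rows unchanged and replaces $x$ with $\gamma(U(p)-\Pi f(p))$. The target of the probe is $\max\{g,f+\gamma x\}$, which is $f$ if $x=0$ and $g$ if $x=x_0$. Thus $(\Pi f,x_0)$ and $(\Pi g,0)$ form a cycle of length two. This contradicts Q-convergence and proves (10).

*Part 1.* For arbitrary PWLC $f,g$, apply (10) to $f$ and $g+\min(f-g)$. This gives
$$\Pi f-\Pi g\le\min(f-g)+\operatorname{sp}(f-g)/\gamma^2. \tag{11}$$
Combining (11) with the same inequality for $(g,f)$, we obtain
$$\operatorname{sp}(\Pi f-\Pi g)\le(2/\gamma^2-1)\operatorname{sp}(f-g).$$
Hence the stability inequality holds at $\gamma'=\gamma^2/(2-\gamma^2)$. Sections A.2 and A.3 derive their capacity bounds from that inequality and accuracy alone. Finally, $\gamma'>1/2$ exactly when $\gamma^2>2/3$.

*Part 2.* Letting $\gamma\to1$ in (11) gives $\Pi f-\Pi g\le\max(f-g)$, so $\Pi$ is isotone on PWLC functions. Every piece $\alpha$ of $f$ satisfies $\alpha\le f\le\Pi_1f$, and the outer two functions are linear. Hence $\alpha\le\Pi f\le\Pi_1f$. Maximizing over $\alpha$ gives $f\le\Pi f\le\Pi_1f$. The three functions agree at the extreme points, so a linear $\Pi f$ must equal $\Pi_1f$. □

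### A.5 Dirichlet Least Squares (Theorem 5)

The argument is a finite-difference form of Stein's integration by parts. Let the Dirichlet parameters be $c_1,\dots,c_n>0$, with sum $\kappa$. Fix a state $s$, and define the linear form
$$\sigma(x)=\kappa\Big(\frac{\kappa+1}{c_s}x_s-\sum_tx_t\Big),\qquad x\in\mathbb R^n .$$
From $E[b_sb_t]=c_s(c_t+\mathbf 1\{s=t\})/(\kappa(\kappa+1))$ we get $E[\sigma(b)b_t]=\mathbf 1\{s=t\}$. It follows that the $s$th coefficient of $\Pi\phi$ is $E[\sigma\phi]$, and that $E\sigma^2=\sigma(e_s)>0$.

Let $\phi(x)=\max_j\alpha_j\cdot x$ on $\mathbb R^n$. Define the linear map $\pi(x)=x-\sigma(x)e_s/\sigma(e_s)$, which satisfies $\pi(e_s)=0$. Write $b=b_se_s+(1-b_s)\tilde b$, so that
$$\phi(\pi b)=(1-b_s)\phi(\pi\tilde b).$$
Under a Dirichlet distribution, $\tilde b$ is independent of $b_s$. Moreover, $\sigma(b)$ depends only on $b_s$, and $E[\sigma(b)(1-b_s)]=0$. Hence $E[\sigma(b)\phi(\pi b)]=0$.

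The points $b$ and $\pi b$ differ only in coordinate $s$. Thus $\phi(b)-\phi(\pi b)=\zeta(b)\sigma(b)/\sigma(e_s)$ for some $\zeta(b)$ between $\min_j\alpha_j(s)$ and $\max_j\alpha_j(s)$. It follows that
$$\min_j\alpha_j(s)\le E[\sigma\phi]=\frac{E[\sigma^2\zeta]}{E\sigma^2}\le\max_j\alpha_j(s). \tag{12}$$

If $Q_a(b)=\theta_a\cdot b$, the target for action $a$ is
$$\rho(\cdot,a)\cdot b+\gamma\sum_o\max_{a'}\alpha_{a,o,a'}\cdot b,\qquad\alpha_{a,o,a'}(s)=\sum_{s'}P(s',o|s,a)\theta_{a'}(s').$$
Apply (12) to the term for each observation. The resulting upper bound is the fast informed bound update. The two bounds together show that the new coefficients satisfy $\|\theta'\|_\infty\le\|\rho\|_\infty+\gamma\|\theta\|_\infty$, so the iterates are bounded. The update is continuous and maps the box $\|\theta\|_\infty\le\|\rho\|_\infty/(1-\gamma)$ into itself. Brouwer's theorem gives a fixed point. □
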